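\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\bg}{\mathbf g}

\title{\bf The Price of Unknown Temporal Dependence in High Dimensional Change Point Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic CUSUM test for a dense mean change in a $p$-dimensional time series of length $n$ has to remove a bias caused by unknown autocovariances. We determine when this can be done, and the best power that any test can have when it cannot. If the autocovariances are known to decay like $h^{-a}$, the bias can be estimated, and the power available under known dependence can be attained, if and only if $p=o(n^{2a-2})$. We obtain the exact Gaussian power envelope below, at and above this threshold. Above it, or when no decay rate is known, a fraction $e(t)$ of the information about a change at time $nt$ survives. We find $e(t)$ in closed form; in particular $e(1/2)=\frac{76}{27}-\frac{32}{9}\log 2\approx0.35$. The bound is attained by a projected CUSUM process that is exactly centered under every stationary noise. Its limit theorem needs no decay rate and no relation between $n$ and $p$, and it also yields optimal tests for an unknown location. Among all time profiles of the change, only a linear trend loses more than a constant factor, and we give its sharp detection boundary.
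\end{abstract}

\section{Introduction}

When many series are recorded together, a common break can be detected even though it is invisible in each of them. Pooling the series adds up the evidence. It also adds up every error made in accounting for their temporal dependence, and in high dimensions these errors can outweigh the evidence. This paper asks how much power must be given up for that reason.

We observe $p$-dimensional vectors
\begin{equation}\label{model}
X_i=\mu+\delta\,g(i/n)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the noise $\{\epsilon_i\}$ is centered and second-order stationary, with unknown autocovariances $\Gamma(h)=\E(\epsilon_{i+h}\epsilon_i^\top)$ and long-run covariance $\Omega$. The profile $g$ is a fixed bounded function on $[0,1]$ that is continuous almost everywhere. The main case is a change point, $g=g_t:=\mathbb I(\cdot>t)$ with $0<t<1$. We test
\[
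H_0:\delta=0\qquad\text{versus}\qquad H_1:\delta\ne0
\]
as $n$ and $p=p_n$ tend to infinity. The noise scale and the signal strength are
\[
\omega=\{2\tr(\Omega^2)\}^{1/2},\qquad \theta_n=n\|\delta\|^2/\omega .
\]

Most tests for dense $\delta$ start from the squared CUSUM $W_n(t)=n^{-1}\|\sum_{i\le nt}(X_i-\bar X)\|^2$. Under $H_0$ it fluctuates on the scale $\omega$, typically $\sqrt p$. Its mean is of order $p$ and involves $\tr\Gamma(h)$ at every lag. \citet{HH} center it with estimated long-run variances. \citet{LXZL}, following \citet{APR}, remove the contribution of the first $o(n^{1/2})$ lags, and \citet{WZVS} discard pairs of observations that are close in time. Our starting point is the bias-corrected max-$L_2$-type test of \citet{WLF}. Its theory is given for a separable linear process with coefficients $o(\ell^{-5})$ and for $p=o(n^{7/4})$, and the choice of the truncation lag is raised there as an open issue. \citet{WZLF} treat nonlinear noise whose dependence decays like $\exp(-ch^{\varkappa})$, for $\log p=o(n^{\varkappa/8})$. All of these are sufficient conditions for a particular correction to work. They do not say whether the restrictions belong to the method or to the problem.

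Sharp optimality results are available mainly for independent observations; see \citet{LGS} and \citet{XG}. The former also treat a class of dependent, possibly nonstationary, Gaussian noise and find the minimax rate when the dependence is weak enough. The high dimensional efficiency of \citet{AK} is likewise a rate. We know of no earlier power envelope for this problem under unknown temporal dependence.

This paper makes three contributions.
\begin{itemize}
\item[1.] \emph{A test for every dimension.} We project the CUSUM kernel away from everything that a constant mean or a stationary covariance can produce. The resulting process has mean exactly zero and involves no truncation lag. For general linear processes it has a pivotal limit, with no decay rate and no relation between $n$ and $p$.
\item[2.] \emph{The exact power envelope and its phase transition.} Under decay $h^{-a}$, the best power of any test is governed by the limit of $\sqrt p\,n^{1-a}$. Bias correction is possible exactly when this limit is zero. For the exponent $a=5$ of \citet{WLF} the boundary is $p\asymp n^8$, while for $a=3/2$ it is already $p\asymp n$. Beyond the boundary, $65\%$ of the information about a mid-sample change is lost, even if the data happen to be white noise.
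\item[3.] \emph{Unknown location and general profiles.} On either side of the boundary, a single CUSUM-type process generates the optimal tests for an unknown location. Every profile except a linear trend remains detectable at the rate for independent data.
\end{itemize}

Several ideas that we use are classical. Projecting a score away from nuisance directions underlies semiparametric testing \citep{CHS}, and quadratic forms of minimum norm under unbiasedness constraints go back to \citet{Rao}. Testing against the nearest point of a convex set is standard in Gaussian models \citep{IS}. The exponential statistic in Theorem~\ref{thm:loc} has the form proposed by \citet{AP}. In fixed dimension, \citet{Mul} studies how small low-frequency perturbations undermine long-run variance estimation.

Section~\ref{sec:test} constructs the projected test. Section~\ref{sec:opt} gives the optimality theory, Section~\ref{sec:trend} treats gradual changes, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

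We write $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms, $\preceq$ for the positive semidefinite order, and $\lesssim$ for inequality up to a constant free of $n$. The level $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The vectors $\mu,\delta$ and the law of the noise may depend on $n$. Thus ``a noise'' and ``a test'' always mean sequences indexed by $n$.

\section{Projected max-$L_2$-type test}\label{sec:test}

Let $\cH$ be the space of symmetric kernels in $L^2([0,1]^2)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\cA$ be the closed subspace of additive kernels $f(x)+f(y)$. We identify a function $k$ on $[0,1]$ with the Toeplitz kernel $k(|x-y|)$. In the products $X_i^\top X_j$, the baseline $\mu$ contributes an additive kernel, the autocovariances contribute a Toeplitz kernel, and the change contributes a multiple of $(g\otimes g)(x,y)=g(x)g(y)$.

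Let $\cN_\infty$ be the closure of $\cA+\{k:k\in C[0,1]\}$, and let $\Pi$ be the orthogonal projection onto $\cN_\infty^\perp$. The projected CUSUM kernel is
\[
K_t=\Pi(g_t\otimes g_t),\qquad 0\le t\le1 .
\]
It is computed explicitly in Section~\ref{app:closed}.

Evaluating $K_t$ on a grid would destroy its orthogonality and bring back a bias proportional to $p$. We therefore average over shifts of the grid. Let $U$ be uniform on $[0,1)$ and put $I(x)=1+\lfloor(n-1)x+U\rfloor$. For $K\in\cH$ define the nonrandom matrix $M_n(K)$ and the statistic $Q_n(K)$ by
\[
M_n(K)_{ij}=n\iint K(x,y)\,\mathrm P\{I(x)=i,\,I(y)=j\}\,dx\,dy,\qquad
Q_n(K)=\sum_{i,j=1}^nM_n(K)_{ij}X_i^\top X_j .
\]

\begin{prop}\label{prop:center}
If $K\perp\cA$, then $Q_n(K)$ does not depend on $\mu$. If $K\perp\cN_\infty$, then $\E Q_n(K)=0$ under $H_0$, for all $n\ge2$, all $p$ and every second-order stationary noise.
\end{prop}

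The limit theory uses two assumptions.

\begin{assumption}\label{a1}
$\epsilon_i=\sum_{\ell\in\mathbb Z}B_\ell Z_{i-\ell}$, where the $B_\ell$ are real matrices with $\sum_\ell\|B_\ell\|_F^2<\infty$. The entries $Z_{ij}$ are independent with mean $0$ and variance $1$, and $\E|Z_{ij}|^{2r}\lesssim1$ for a fixed $r>2$.
\end{assumption}

\begin{assumption}\label{a2}
With $B(\lambda)=\sum_\ell B_\ell e^{-\ii\ell\lambda}$, the spectral density $F(\lambda)=B(\lambda)B(\lambda)^*$ has a continuous version, $\Omega=F(0)\neq0$, and
\begin{itemize}
\item[(i)] $\sup_\lambda\|F(\lambda)\|_F\lesssim\omega$ and $\sup_\lambda\|F(\lambda)\|_{\op}=o(\omega)$;
\item[(ii)] $\sup_{|\lambda|\le\eta_n}\|F(\lambda)-\Omega\|_F=o(\omega)$ for every sequence $\eta_n\to0$.
\end{itemize}
\end{assumption}

Part (i) rules out a dominant factor. Part (ii) is continuity at frequency zero, with no rate. The model $B_\ell=b_\ell\Sigma^{1/2}$ of \citet{WLF} satisfies both assumptions once the innovations have slightly more than four moments. For this it suffices that $\sum|b_\ell|<\infty$, $\sum b_\ell\ne0$ and $\|\Sigma\|_{\op}=o(\|\Sigma\|_F)$.

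To estimate $\omega$, let $m=\lfloor\sqrt n\rfloor$ and cut the sample into $n_0=\lfloor n/(4m)\rfloor$ consecutive blocks of length $4m$. Let $T_{l1},\dots,T_{l4}$ be the sums of the $X_i$ over the four quarters of block $l$, and set
\[
Y_l=\frac{\|T_{l1}-T_{l2}\|^2-\|T_{l3}-T_{l4}\|^2}{2\sqrt2\,m},\qquad
\hat\omega^2=\frac1{n_0}\sum_{l=1}^{n_0}Y_l^2 .
\]
Let $G$ be the continuous centered Gaussian process with covariance $\langle K_s,K_t\rangle$. The projected max-$L_2$-type test rejects when $\max_tQ_n(K_t)>q_\alpha\hat\omega$, where $q_\alpha$ is the upper $\alpha$-quantile of $\max_tG(t)$.

\begin{theorem}\label{thm:clt}
Suppose Assumptions~\ref{a1}--\ref{a2} hold.
\begin{itemize}
\item[(i)] If $\theta_n\to\theta\in[0,\infty)$, then $\hat\omega/\omega\stackrel p\to1$ and
\[
Q_n(K_t)/\hat\omega\stackrel d\to G(t)+\theta\langle K_t,g\otimes g\rangle\qquad\text{in }C[0,1].
\]
\item[(ii)] The test has asymptotic size $\alpha$. Its power tends to one if $g=g_t$ with $0<t<1$ and $\theta_n\to\infty$.
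\end{itemize}
\end{theorem}

\section{Optimal tests}\label{sec:opt}

The projection discards part of the signal. Whether this is necessary depends on what is known about the dependence. Fix $a>1$ and $L\in(0,\infty]$. Let $\cC=\cC(a,L)$ be the class of noises that satisfy Assumptions~\ref{a1}--\ref{a2} and, for all large $n$,
\begin{equation}\label{class}
|\tr\Gamma(h)|\le L\sqrt p\,\omega\,h^{-a},\qquad h\ge1 .
\end{equation}
When $\omega\asymp\sqrt p$, this says that the average autocovariance of the coordinates is $O(h^{-a})$. The choice $L=\infty$ means that no rate is known. A test $\psi_n$, possibly randomized, is \emph{valid} if $\limsup\E\psi_n\le\alpha$ under $H_0$ for every noise in $\cC$ and every sequence $\mu_n$.

A noise in $\cC$ is \emph{interior} if \eqref{class} holds with an extra factor $\eta(h)$ on the right, for a fixed positive sequence with $\sup_h\eta(h)<1$ and $\eta(h)\to0$. It is \emph{regular} if it is also Gaussian and $cI\preceq F(\lambda)\preceq CI$ for constants $0<c\le C$. Standard Gaussian white noise is regular. The noise of \citet{WLF} is interior for $a=5$ and $L$ large.

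From now on we assume that $p\to\infty$ and
\[
\kappa_n:=L\sqrt p\,n^{1-a}\longrightarrow\kappa\in[0,\infty].
\]
Let $\cN_\kappa$ be the closure of $\cA+\{k\in C[0,1]:|k(u)|\le\kappa u^{-a}\text{ for }u>0\}$, and put
\[
d_\kappa=\operatorname{dist}(\theta\,g\otimes g,\ \cN_\kappa).
\]
The following is our main result.

\begin{theorem}\label{thm:env}
Fix a profile $g$ and $\theta>0$.
\begin{itemize}
\item[(i)] For every valid test and every regular noise, there are $\mu_n,\delta_n$ with $\theta_n\to\theta$ along which $\limsup\E\psi_n\le\Phi(d_\kappa-z_\alpha)$.
\item[(ii)] There is a valid test whose power converges to $\Phi(d_\kappa-z_\alpha)$ for every interior noise and all $\mu_n,\delta_n$ with $\theta_n\to\theta$. If $\kappa\in\{0,\infty\}$, this test does not depend on $\theta$, and the convergence holds for every noise in $\cC$.
\end{itemize}
\end{theorem}

For $\kappa=0$, the proof of (i) uses the level only at the given noise. Hence $\Phi(d_0-z_\alpha)$ is also the envelope of an oracle who knows the law of the noise. For a change point, $d_0=\theta t(1-t)$ and $d_\infty=\theta\|K_t\|$. The fraction of the oracle's information that survives when $\kappa=\infty$ is $e(t)=(d_\infty/d_0)^2$.

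\begin{theorem}\label{thm:eff}
We have $e(t)=e(1-t)$, and for $0<t\le1/2$,
\[
e(t)=\frac{2}{9t^2(1-t)^2}\Big\{t+5t^2-\frac{35}3t^3+10t^4-4t^5+\log(1-t)+t^4(3-2t)^2\log\frac t{1-t}\Big\}.
\]
In particular, $e(1/2)=\frac{76}{27}-\frac{32}9\log2$, and $e(t)\to1$ as $t\to0$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}\hline\hline
$t$&0.1&0.2&0.3&0.4&0.5\\\hline
$e(t)$&0.884&0.723&0.555&0.414&0.350\\
Best power when the oracle has $0.90$&0.87&0.80&0.70&0.59&0.53\\\hline\hline
\end{tabular}
\caption{Values given by Theorems~\ref{thm:env}--\ref{thm:eff} for $\kappa=\infty$ and $\alpha=0.05$.}
\end{table}

The same threshold decides whether any bias correction can succeed.

\begin{theorem}\label{thm:bias}
Let $L<\infty$ and $g=g_t$ with $0<t<1$. The following are equivalent.
\begin{itemize}
\item[(i)] $p=o(n^{2a-2})$.
\item[(ii)] The oracle power is attainable, that is, $d_\kappa=d_0$.
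\item[(iii)] Some statistic $\hat b_n$ satisfies $\hat b_n-\E W_n(t)=o_p(\omega)$ under $H_0$ for every noise in $\cC$ and every $\mu_n$.
\end{itemize}
\end{theorem}

We turn to an unknown location. For $\kappa=\infty$, let
\[
\hat G(t)=Q_n(K_t)/\hat\omega,\qquad R(s,t)=\langle K_s,K_t\rangle .
\]
For $\kappa=0$ we trim, as \citet{WZVS} do. Let $\Pi_\varepsilon$ be the orthogonal projection onto the kernels that are orthogonal to $\cA$ and vanish on $\{|x-y|\le\varepsilon\}$. With $\varepsilon_n=\kappa_n^{1/(2a)}$, let
\[
\hat G(t)=Q_n\{\Pi_{\varepsilon_n}(g_t\otimes g_t)\}/\hat\omega,\qquad R(s,t)=(s\wedge t)^2(1-s\vee t)^2 .
\]
This is the limiting covariance found by \citet{WLF}. In both cases let $G_R$ be the continuous centered Gaussian process with covariance $R$. Define the \emph{guaranteed power} $\beta(\psi;\theta,t)$ as the infimum of $\liminf\E\psi_n$, for the profile $g_t$, over all noises in $\cC$ and all $\mu_n,\delta_n$ with $\theta_n\to\theta$.

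\begin{theorem}\label{thm:loc}
Let $\kappa\in\{0,\infty\}$.
\begin{itemize}
\item[(i)] For every valid test $\psi$ there is a measurable $\phi:C[0,1]\to[0,1]$ with $\E\phi(G_R)\le\alpha$ and
\[
\beta(\psi;\theta,t)\le\E\phi\{G_R+\theta R(\cdot,t)\}\qquad\text{for all }\theta>0,\ 0<t<1 .
\]
\item[(ii)] If $\phi$ is almost surely continuous at $G_R$ and $\E\phi(G_R)\le\alpha$, then $\phi(\hat G)$ is valid and attains this bound.
\item[(iii)] Let $\pi$ be a probability measure with compact support in $(0,\infty)\times(0,1)$. The test that rejects when
\[
\int\exp\{\theta\hat G(t)-\theta^2R(t,t)/2\}\,d\pi(\theta,t)
\]
exceeds its limiting upper $\alpha$-quantile under $H_0$ maximizes the (outer) integral $\int\beta\,d\pi$ among all valid tests.
\end{itemize}
\end{theorem}

\begin{remark}
One may replace $Lh^{-a}$ in \eqref{class} by a positive nonincreasing function $\varpi(h)$. The proofs for $\kappa=\infty$ use only $\sqrt p\,n\varpi(n)\to\infty$. Those for $\kappa=0$ use only $\sqrt p\,n\varpi(\varepsilon n)\to0$ for each $\varepsilon>0$, with $\varepsilon_n\to0$ slowly enough. For $\varpi(h)=\exp(-ch^\varkappa)$ there is therefore no loss if $\log p=o(n^\varkappa)$, and the full loss occurs if $n^\varkappa=o(\log p)$.
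\end{remark}

\section{Gradual changes}\label{sec:trend}

Since $xy+(x-y)^2/2$ is additive, a linear trend in a random direction can be imitated exactly by stationary noise. It is the only such profile, and for it the detection rate itself changes.

\begin{theorem}\label{thm:trend}
\begin{itemize}
\item[(i)] $\Pi(g\otimes g)=0$ if and only if $g$ is affine almost everywhere.
\item[(ii)] Let $g(x)=x$, $L<\infty$ and $\kappa=\infty$. Consider alternatives with $\theta_n/\kappa_n\to\vartheta\in(0,\infty)$, and put
\[
c_a=2\min_{0<u<1}\frac{1+u^{-a}}{1-u^2}.
\]
If $\vartheta<c_a$, then for every valid test and every regular noise there are such alternatives with $\limsup\E\psi_n\le\alpha$. If $\vartheta>c_a$, there is a test whose size tends to zero for every noise in $\cC$, and whose power against all such alternatives tends to one for every regular noise.
\end{itemize}
\end{theorem}

Thus, above the threshold, a linear trend requires $n\|\delta\|^2$ of order $pn^{1-a}$, which is much larger than the order $\sqrt p$ needed for any profile that is not affine.

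\section{Conclusion}\label{sec:con}

Unknown temporal dependence costs nothing when $p=o(n^{2a-2})$. Beyond that point no bias correction can work, and the unavoidable loss of power is determined by a distance between kernels. When $p/n^{2a-2}\to\infty$, or when no decay rate is known, the projected CUSUM process incurs exactly this loss.

The results have limits. Apart from Proposition~\ref{prop:center} they are asymptotic, and we have not studied finite-sample behavior. The envelope is for Gaussian noise and for signals measured in Euclidean norm, so it does not restrict tests aimed at sparse changes. The centering is exact for every stationary noise, but the limit theorem is proved only for linear processes without a dominant factor. Nonlinear noise and strong factors are the natural next cases.

\section{Appendix}

\subsection{Notation}

Put $\gamma(h)=\tr\Gamma(h)$ and $\bg=(g(i/n))_{i\le n}$. Integrals over frequencies are over $[-\pi,\pi]$ with respect to $d\lambda/(2\pi)$. Let $T_n(F)$ be the block matrix with blocks $\int e^{\ii(j-l)\lambda}F(\lambda)$, $1\le j,l\le n$. It is the covariance of the stacked noise.

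For $K\in\cH$, let $\bar K$ be its projection onto $\cA^\perp$, obtained by centering in each variable. Let $m_K(u)=2\int_0^{1-u}K(x,x+u)\,dx$, so that $\langle K,k\rangle=\int_0^1m_Kk$.

The letter $M$ denotes a sequence of real symmetric $n\times n$ matrices, extended by zero to $\mathbb Z^2$. We call $M$ \emph{slow} if $\|M\|_F=O(1)$ and $\sum_{j,l}(M_{j+1,l}-M_{jl})^2\to0$. We write $M\rightsquigarrow K$ if the step function $nM_{\lceil nx\rceil,\lceil ny\rceil}$ converges to $K$ in $L^2$. In that case $M$ is slow, by continuity of translations in $L^2$, and
\[
\|M\|_F\to\|K\|,\qquad n^{-1}\bg^\top M\bg\to\langle K,g\otimes g\rangle .
\]
We have $\bg\bg^\top/n\rightsquigarrow g\otimes g$. For $k\in C[0,1]$ we have $M[k]:=\{n^{-1}k(|i-j|/n)\}_{i,j}\rightsquigarrow k$. The published results that we use are stated in Section~\ref{app:cited}.

\subsection{Proof of Proposition~\ref{prop:center}}

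The proposition follows from (ii) and (iii) below.

\begin{lemma}\label{lem:disc}
Let $K\in\cH$.
\begin{itemize}
\item[(i)] $\|M_n(K)\|_F\le2\|K\|$. If $K_n\to K$ in $\cH$, then $M_n(K_n)\rightsquigarrow K$.
\item[(ii)] If $K\perp\cA$, the rows of $M_n(K)$ sum to zero.
\item[(iii)] $\sum_{i,j}M_n(K)_{ij}\gamma(i-j)=n\iint K(x,y)\,\tilde\gamma\{(n-1)|x-y|\}\,dx\,dy$, where $\tilde\gamma$ is the piecewise linear interpolant of $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $U$, the sets $\{x:I(x)=i\}$ are intervals of length at most $1/(n-1)$, with equality for $1<i<n$. They partition $[0,1]$ and lie within $O(1/n)$ of $i/n$. The inequalities of Cauchy--Schwarz and Jensen give $\|M_n(K)\|_F\le n\|K\|/(n-1)$. For continuous $K$ we get $nM_n(K)_{ij}=K(i/n,j/n)+o(1)$ uniformly for $1<i,j<n$, and the remaining $O(n)$ entries of $M_n(K)$ are $O(1/n)$. So $M_n(K)\rightsquigarrow K$. Density and the norm bound give the rest of (i).

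The $i$th row sum is $n\int\mathrm P\{I(x)=i\}\int K(x,y)\,dy\,dx$, which gives (ii). For $x\le y$ and $v=(n-1)(y-x)$, the variable $I(y)-I(x)$ takes values in $\{\lfloor v\rfloor,\lfloor v\rfloor+1\}$ and has mean $v$. Hence $\E\gamma\{I(y)-I(x)\}=\tilde\gamma(v)$. Since $\gamma$ is even, (iii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Let $q(M)=\sum_{i,j}M_{ij}\{\epsilon_i^\top\epsilon_j-\gamma(i-j)\}$.

\begin{lemma}\label{lem:quad}
Under Assumptions~\ref{a1}--\ref{a2}, $\|q(M)\|_{L^r}\lesssim\omega\|M\|_F$ for every symmetric $M$. If $M$ is slow and $\|M\|_F\to v$, then
\begin{equation}\label{trace}
\tr\big[\{(M\otimes I)T_n(F)\}^2\big]=\tfrac12\omega^2\{v^2+o(1)\}
\end{equation}
and $q(M)/\omega\stackrel d\to N(0,v^2)$.
\end{lemma}

\begin{proof}
The variable $q(M)$ is a centered quadratic form in the innovations. Its matrix $\mathbf H$ has finite rank, with blocks $\mathbf H_{ss'}=\sum_{j,l}M_{jl}B_{j-s}^\top B_{l-s'}$. With $\hat M(\lambda,\nu)=\sum_{j,l}M_{jl}e^{-\ii j\lambda+\ii l\nu}$,
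\[
\|\mathbf H\|_F^2=\tr\big[\{(M\otimes I)T_n(F)\}^2\big]=\iint|\hat M(\lambda,\nu)|^2\tr\{F(\lambda)F(\nu)\}.
\]
This is $\lesssim\omega^2\|M\|_F^2$ by Assumption~\ref{a2}(i) and Parseval's identity. Lemma~\ref{lem:whittle} gives the moment bound.

If $M$ is slow, then $\iint|e^{\ii\lambda}-1|^2|\hat M|^2\to0$, and by symmetry the same holds with $\nu$ in place of $\lambda$. So for some $\eta_n\to0$ the mass of $|\hat M|^2$ outside $[-\eta_n,\eta_n]^2$ tends to zero. On that square $\tr\{F(\lambda)F(\nu)\}=\omega^2\{1/2+o(1)\}$ uniformly, by Assumption~\ref{a2}(ii). This proves \eqref{trace}.

The diagonal blocks are $\mathbf H_{ss}=\iint\hat M(\lambda,\nu)e^{\ii s(\lambda-\nu)}B(\lambda)^*B(\nu)$. Moreover, $\|B(\lambda)^*B(\nu)\|_F^2=\tr\{F(\lambda)F(\nu)\}\lesssim\omega^2$. Parseval's identity in the variable $\xi=\lambda-\nu$ gives
\[
\sum_s\|\mathbf H_{ss}\|_F^2\lesssim\omega^2\int_\xi\Big\{\int_\lambda|\hat M(\lambda,\lambda-\xi)|\Big\}^2
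\lesssim\omega^2\Big(\eta_n\|M\|_F^2+\iint_{|\lambda|>\eta_n}|\hat M|^2\Big)=o(\omega^2).
\]
The second step applies Cauchy--Schwarz separately on $|\lambda|\le\eta_n$ and on its complement. Thus the diagonal of $\mathbf H$ contributes $o_p(\omega)$ to $q(M)$. The off-diagonal part has squared Frobenius norm $\omega^2\{v^2/2+o(1)\}$, and operator norm at most $2\|\mathbf H\|_{\op}\le2\|M\|_F\sup\|F\|_{\op}=o(\omega)$. If $v>0$, Lemma~\ref{lem:dejong} gives the normal limit. If $v=0$, the moment bound suffices.
\end{proof}

If the rows of $M$ sum to zero, then under \eqref{model}
\begin{equation}\label{decomp}
\sum_{i,j}M_{ij}X_i^\top X_j=q(M)+\sum_{i,j}M_{ij}\gamma(i-j)+\omega\theta_n\frac{\bg^\top M\bg}n+\ell(M),
\end{equation}
where $\ell(M)=2\sum_j(M\bg)_j\,\delta^\top\epsilon_j$. By Lemma~\ref{lem:whittle},
\begin{equation}\label{linear}
\|\ell(M)\|_{L^r}\lesssim\|M\bg\|\,\|\delta\|\sup_\lambda\|F(\lambda)\|_{\op}^{1/2}\le o(\omega)\,\theta_n^{1/2}\|M\|_F .
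\end{equation}

\noindent\textbf{Step 1.} We show that, for any sequence $\theta_n$,
\begin{equation}\label{omegahat}
\hat\omega/\omega=1+o_p(1+\theta_n).
\end{equation}
The matrix of $Y_l$ is $(v_1v_1^\top-v_2v_2^\top)/\sqrt2$. Here $v_1$ is a unit vector with $m$ entries $(2m)^{-1/2}$ followed by $m$ entries $-(2m)^{-1/2}$, and $v_2$ is its translate by $2m$. These matrices are slow and orthonormal, and their sums along rows and along diagonals vanish.

Under $H_0$, Lemma~\ref{lem:quad} shows that $(Y_l,Y_{l'})/\omega\stackrel d\to N(0,I_2)$ along any sequences $l\ne l'$, and that the $Y_l^2/\omega^2$ are uniformly integrable. So for fixed $C$ the average of $(Y_l^2/\omega^2)\wedge C$ has vanishing variance, and its mean tends to $\E(\chi_1^2\wedge C)$. Letting $C\to\infty$ gives $\hat\omega/\omega\stackrel p\to1$.

Under $H_1$, each $Y_l$ changes by a term with $L^2$ norm at most $O(\omega\theta_nm/n)+o(\omega)\theta_n^{1/2}$, uniformly in $l$, by \eqref{decomp} and \eqref{linear}. The triangle inequality in $\mathbb R^{n_0}$ gives \eqref{omegahat}.

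\medskip\noindent\textbf{Step 2.} Put $k_n(u)=n\tilde\gamma\{(n-1)u\}/\omega$. Suppose $K_n\perp\cA$, $K_n\to K$ and $\theta_n\to\theta<\infty$. Lemmas~\ref{lem:disc}--\ref{lem:quad} and \eqref{decomp}--\eqref{linear} give
\begin{equation}\label{master}
Q_n(K_n)/\omega-\langle K_n,k_n\rangle\stackrel d\to N\big(\theta\langle K,g\otimes g\rangle,\ \|K\|^2\big).
\end{equation}
Since $\langle K_t,k_n\rangle=0$ and $Q_n$ is linear, this yields the finite-dimensional limits in (i).

Projections are contractions, so $\|K_t-K_s\|^2\le2|t-s|$. Bounding each term of \eqref{decomp} gives
\[
\E|Q_n(K_t)-Q_n(K_s)|^r\lesssim\omega^r|t-s|^{r/2}.
\]
As $r>2$ and $K_1=0$, Kolmogorov's criterion gives tightness. With \eqref{omegahat}, this proves (i).

\medskip\noindent\textbf{Step 3.} By Theorem~\ref{thm:trend}(i), whose proof is independent of this one, $K_t\ne0$ for $0<t<1$. Hence $\mathrm P(\max G\le0)\le1/2$ and $q_\alpha>0$. The support of $\max G$ starts at $0$, because $G(1)=0$ and centered balls have positive Gaussian measure. By Lemma~\ref{lem:tsirelson} there is no atom at $q_\alpha$, so the size tends to $\alpha$.

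If $g=g_t$ and $\theta_n\to\infty$, then \eqref{decomp} gives $Q_n(K_t)/(\omega\theta_n)\stackrel p\to\|K_t\|^2>0$, while \eqref{omegahat} gives $\hat\omega/(\omega\theta_n)\stackrel p\to0$. The test is therefore consistent.\qed

\subsection{Proof of Theorem~\ref{thm:env}(ii)}\label{app:upper}

Write $S=g\otimes g$. If $d_\kappa=0$, take $\psi_n\equiv\alpha$. Suppose $d_\kappa>0$.

\medskip\noindent\textbf{Case $\kappa=\infty$.} Reject when $Q_n(\Pi S)>z_\alpha\|\Pi S\|\hat\omega$. The claim follows from \eqref{omegahat} and \eqref{master}.

\medskip
For the other cases we need two bounds on $k_n$, which hold whenever $L<\infty$. If $(n-1)u\ge1$, then \eqref{class} gives $|k_n(u)|\le\kappa_n\{n/\lfloor(n-1)u\rfloor\}^a$. If $(n-1)u<1$, we use $|\gamma(h)|\le\gamma(0)\le\sqrt p\sup\|F\|_F$ to get $|k_n(u)|\lesssim n\sqrt p\lesssim\kappa_nu^{-a}$. Thus, for every noise in $\cC$,
\begin{equation}\label{kn}
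|k_n(u)|\lesssim\kappa_nu^{-a}\ \text{ uniformly in }u,\qquad \limsup_n|k_n(u)|/\kappa_n\le u^{-a}\ \text{ for each }u>0 .
\end{equation}
For an interior noise the upper limit is zero.

\medskip\noindent\textbf{Case $0<\kappa<\infty$.} Let $N^*$ be the point of the closed convex set $\cN_\kappa$ nearest to $\theta S$, and let $A=(\theta S-N^*)/d_\kappa$. Then $\|A\|=1$ and
\[
\sup_{N\in\cN_\kappa}\langle A,N\rangle=\langle A,N^*\rangle=\theta\langle A,S\rangle-d_\kappa .
\]
The supremum is finite, so $A\perp\cA$. Maximizing over $k$ shows that it equals $\kappa J_A$, where $J_A=\int_0^1|m_A(u)|u^{-a}\,du$. In particular $J_A<\infty$. By \eqref{kn} and dominated convergence,
\begin{equation}\label{biasA}
\limsup_n|\langle A,k_n\rangle|/\kappa_n\le J_A\ \text{ on }\cC,\qquad \langle A,k_n\rangle/\kappa_n\to0\ \text{ for interior noise}.
\end{equation}
Reject when $Q_n(A)>(z_\alpha+\kappa J_A)\hat\omega$. By \eqref{master} and \eqref{biasA} this test is valid. At an interior noise its power tends to $\Phi(\theta\langle A,S\rangle-\kappa J_A-z_\alpha)=\Phi(d_\kappa-z_\alpha)$.

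\medskip\noindent\textbf{Case $\kappa=0$.} We first show that $\Pi_\varepsilon S\to\bar S$ as $\varepsilon\to0$. Let $1_\varepsilon$ be the indicator of $\{|x-y|\le\varepsilon\}$ and $1_\varepsilon^c=1-1_\varepsilon$. For $H=f(x)+f(y)$ we have $\|H1_\varepsilon\|^2\le8\varepsilon\int f^2\le4\varepsilon\|H\|^2$. Hence
\begin{equation}\label{band}
\|H1_\varepsilon\|\le\|H1_\varepsilon^c\|\qquad(H\in\cA,\ \varepsilon\le1/8).
\end{equation}
Since $\bar S\perp\cA$,
\[
|\langle\bar S1_\varepsilon^c,H1_\varepsilon^c\rangle|=|\langle\bar S1_\varepsilon,H1_\varepsilon\rangle|\le\|\bar S1_\varepsilon\|\,\|H1_\varepsilon^c\| .
\]
So the projection of $\bar S1_\varepsilon^c$ onto the closure of $\cA1_\varepsilon^c$ has norm at most $\|\bar S1_\varepsilon\|$. Subtracting it from $\bar S1_\varepsilon^c$ gives a kernel in the range of $\Pi_\varepsilon$ within $2\|\bar S1_\varepsilon\|$ of $\bar S$. As $\Pi_\varepsilon S=\Pi_\varepsilon\bar S$, the convergence follows.

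By \eqref{kn},
\begin{equation}\label{bias0}
|\langle\Pi_{\varepsilon_n}S,k_n\rangle|\lesssim\|S\|\,\kappa_n\varepsilon_n^{-a}=\|S\|\,\kappa_n^{1/2}\to0 .
\end{equation}
Reject when $Q_n(\Pi_{\varepsilon_n}S)>z_\alpha\|\bar S\|\hat\omega$. Since $d_0=\theta\|\bar S\|$, the claim follows from \eqref{master}.\qed

\subsection{Proof of Theorem~\ref{thm:env}(i)}\label{app:lower}

Fix a regular noise and put $\Lambda=2\Omega^2/\omega$. Then $\omega\asymp\sqrt p$, $\tr\Lambda=\omega$ and $\|\Lambda\|_{\op}\lesssim p^{-1/2}$.

\begin{lemma}\label{lem:perturb}
Let $k\in C[0,1]$ and $0\le\rho_n=o(\sqrt p)$, with $\limsup_n(\rho_n/\kappa_n)\sup_uu^a|k(u)|<1$. Then $\cC$ contains a Gaussian noise whose stacked covariance is $T_n(F)+\rho_nM[k]\otimes\Lambda$ for large $n$. Its scale is $\omega\{1+o(1)\}$.
\end{lemma}

\begin{proof}
Add $\rho_nn^{-1}\sum_{|h|<n}k(|h|/n)e^{-\ii h\lambda}\Lambda$ to $F(\lambda)$. Uniformly in $\lambda$, this term has operator norm $o(1)$ and Frobenius norm $o(\omega)$. So the sum is positive definite for large $n$, satisfies Assumption~\ref{a2}, and has scale $\omega\{1+o(1)\}$. The Fourier coefficients of its square root give the representation in Assumption~\ref{a1}.

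The change in $\gamma(h)$, divided by the right side of \eqref{class}, is $(\rho_n/\kappa_n)(h/n)^ak(h/n)$ for $h<n$ and zero otherwise. For some $c>0$ it is eventually at most $1-2c$ in absolute value, and it tends to zero for each fixed $h$. Choose $h_0$ such that $\eta(h)\le c$ for $h>h_0$. The total ratio is then at most $1-c$ for $h>h_0$, and at most $\sup\eta+o(1)$ for $h\le h_0$. So \eqref{class} holds for the new noise.
\end{proof}

Let $O$ be an $n\times(n-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$, and let $\mathbf O=O\otimes I$. If $\mathbf X$ is the stacked sample, $\mathbf O^\top\mathbf X$ is a maximal invariant under changes of $\mu$. Define
\[
P_M=N\big(0,\ \mathbf O^\top\{T_n(F)+M\otimes\Lambda\}\mathbf O\big).
\]
Let $\mathbb W$ be the centered Gaussian process on $\cH$ with covariance $\langle\cdot,\cdot\rangle$, and put $\mathcal L(K)=\exp\{\mathbb W(K)-\|K\|^2/2\}$.

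\begin{lemma}\label{lem:lan}
Suppose $M^{(j)}\rightsquigarrow K^{(j)}$ for $j=1,\dots,J$, and let $\psi_n^*$ be tests based on $\mathbf O^\top\mathbf X$. Every subsequence has a further subsequence along which
\[
P_0\psi_n^*\to\E\phi,\qquad P_{M^{(j)}}\psi_n^*\to\E\{\phi\,\mathcal L(\bar K^{(j)})\},\quad j=1,\dots,J,
\]
for some $[0,1]$-valued function $\phi$ of $\mathbb W(\bar K^{(1)}),\dots,\mathbb W(\bar K^{(J)})$.
\end{lemma}

\begin{proof}
Let $M\rightsquigarrow K$, and put $\mathbf C=\mathbf O^\top T_n(F)\mathbf O$ and
\[
\mathbf E=\mathbf C^{-1/2}(O^\top MO\otimes\Lambda)\mathbf C^{-1/2}.
\]
Since $\mathbf C\succeq cI$, we have $\|\mathbf E\|_{\op}\to0$. We claim that $\|\mathbf E\|_F^2\to2\|\bar K\|^2$. Let $\bar M=OO^\top MOO^\top$, so that $\bar M\rightsquigarrow\bar K$.

For the upper bound, write $\|\mathbf E\|_F^2=\tr[\{(\bar M\otimes\Lambda)\mathbf P\}^2]$ with $\mathbf P=\mathbf O\mathbf C^{-1}\mathbf O^\top$. We have
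\[
x^\top\mathbf Px=\sup_{y\in\operatorname{range}\mathbf O}\{2x^\top y-y^\top T_n(F)y\}\le x^\top T_n(F^{-1})x,
\]
because the Fourier transforms satisfy $2\operatorname{Re}(\hat x^*\hat y)-\hat y^*F\hat y\le\hat x^*F^{-1}\hat x$ at each frequency. For symmetric $D$, the map $\mathbf P\mapsto\tr(D\mathbf PD\mathbf P)$ is increasing on positive semidefinite matrices. So, with $F^\circ=\Omega F^{-1}\Omega$,
\[
\|\mathbf E\|_F^2\le4\omega^{-2}\tr\big[\{(\bar M\otimes I)T_n(F^\circ)\}^2\big].
\]
Since $F^\circ-\Omega=\Omega F^{-1}(\Omega-F)$, the function $F^\circ$ satisfies Assumption~\ref{a2} with the same $\Omega$. By \eqref{trace} the right side tends to $2\|\bar K\|^2$.

For the lower bound, let $\mathbf E'=\mathbf C^{1/2}(O^\top MO\otimes I)\mathbf C^{1/2}$. Then $\tr(\mathbf E\mathbf E')=\omega\|\bar M\|_F^2$, and $\|\mathbf E'\|_F^2=\omega^2\{\|\bar K\|^2+o(1)\}/2$ by \eqref{trace}. Cauchy--Schwarz gives $\liminf\|\mathbf E\|_F^2\ge2\|\bar K\|^2$, and the claim is proved.

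Under $P_0$, the vector $\xi=\mathbf C^{-1/2}\mathbf O^\top\mathbf X$ is standard normal. Expanding in the eigenvalues of $\mathbf E$,
\begin{align}
\log\frac{dP_M}{dP_0}&=\tfrac12\xi^\top\mathbf E(I+\mathbf E)^{-1}\xi-\tfrac12\log\det(I+\mathbf E)\notag\\
&=\tfrac12(\xi^\top\mathbf E\xi-\tr\mathbf E)-\tfrac14\|\mathbf E\|_F^2+o_p(1).\label{loglr}
\end{align}
The first term of \eqref{loglr} is linear in $M$ and tends to $N(0,\|\bar K\|^2)$ by Lyapunov's theorem. By the Cram\'er--Wold device, the $J$ likelihood ratios converge jointly to the $\mathcal L(\bar K^{(j)})$. They and their limits have mean one, so they are uniformly integrable. Pass to a subsequence along which $\psi_n^*$ converges in distribution jointly with them, and let $\phi$ be the conditional expectation of its limit given the $\mathbb W(\bar K^{(j)})$.
\end{proof}

Let $\psi_n$ be valid, and let $\psi_n^*$ be the invariant test given by Lemma~\ref{lem:hs}. Take $k=0$, or any $k\in C[0,1]$ with $\sup_uu^a|k(u)|<\kappa$. Lemma~\ref{lem:perturb} with $\rho_n=1$ and validity give $\limsup P_{M[k]}\psi_n^*\le\alpha$.

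Now keep the original noise and draw $\delta\sim N(0,\theta\Lambda/n)$ independently of it. Then $\mathbf O^\top\mathbf X$ has law $P_{M^{(1)}}$ with $M^{(1)}=\theta\bg\bg^\top/n$. Lemma~\ref{lem:lan} and the Neyman--Pearson lemma for two Gaussian shifts give
\[
\limsup P_{M^{(1)}}\psi_n^*\le\Phi\big(\|\theta\bar S-\bar k\|-z_\alpha\big).
\]
The left side does not involve $k$, and the infimum of $\|\theta\bar S-\bar k\|$ over the permitted $k$ is $d_\kappa$.

Under this prior $\theta_n$ has mean $\theta$ and variance $O(1/p)$. So there are nonrandom $\delta_n$ with $\theta_n\to\theta$ at which the power of $\psi_n^*$ is at most $P_{M^{(1)}}\psi_n^*+o(1)$. By Lemma~\ref{lem:hs} there are $\mu_n$ at which the power of $\psi_n$ exceeds that of $\psi_n^*$ by at most $1/n$.\qed

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:closed}

The kernel $D(x,y)=\{g_t(x)-g_t(y)\}^2$ differs from $-2g_t\otimes g_t$ by an additive kernel, so $K_t=-\Pi D/2$. Reflection gives $K_{1-t}(x,y)=K_t(1-x,1-y)$. Hence we may take $t\le1/2$. The marginal and diagonal integrals of $D$ are
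\[
\varrho(x)=\int_0^1D(x,y)\,dy=\begin{cases}1-t,&x\le t,\\ t,&x>t,\end{cases}\qquad
\zeta(u)=\int_0^{1-u}D(x,x+u)\,dx=\min(u,t,1-u).
\]
Put $w(u)=u(1-u)$, $\logit u=\log\{u/(1-u)\}$ and $b=t^2(3-2t)$. Define
\[
\chi(u)=\begin{cases}
-\dfrac u3+\dfrac43w(u)\Big\{\log\dfrac{1-t}{1-u}+b\logit t+1-2w(t)\Big\},&0\le u\le t,\\[2ex]
\Big(t-\dfrac23b\Big)(1-2u)+\dfrac43b\,w(u)\logit u,&t\le u\le1/2,
\end{cases}
\]
and extend it by $\chi(1-u)=-\chi(u)$. Let
\[
k_t(u)=\frac{\zeta(u)+\chi(u)}{1-u},
\]
and let $f$ be determined by $f(x)+\int_0^1f=\varrho(x)-\int_0^1k_t(|x-y|)\,dy$. We show that
\begin{equation}\label{Kt}
-2K_t(x,y)=D(x,y)-f(x)-f(y)-k_t(|x-y|).
\end{equation}

\noindent\textbf{Step 1.} Substitution shows that the two formulas for $\chi$ agree at $t$, that $\chi(0)=\chi(1/2)=0$, and that $\chi'(t+)-\chi'(t-)=-(1-2t)$. In particular $k_t$ extends continuously to $[0,1]$. The operator $\mathcal D\chi=\chi''+2\chi/w$ satisfies
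\begin{gather*}
\mathcal Dw=0,\qquad\mathcal Du=\frac2{1-u},\qquad\mathcal D\{w\log(1-u)\}=\frac1{1-u}-3,\\
\mathcal D(1-2u)=\frac{2(1-2u)}w,\qquad\mathcal D(w\logit u)=\frac{1-2u}w .
\end{gather*}
Therefore $\mathcal D\chi=2\zeta(u)(1-2u)/w$ away from $t$ and $1-t$. Including the jumps of $\chi'$, this says that, as distributions,
\[
\chi''(u)=\{\varrho(u)+\varrho(1-u)\}'-2k_t(u)+2k_t(1-u)=\{f(u)+f(1-u)\}' .
\]
So $f(u)+f(1-u)=\chi'(u)+c_1$ for a constant $c_1$.

The right side of \eqref{Kt} has zero marginals, by the choice of $f$. Its integral along the diagonal at lag $u$ is
\[
\zeta(u)-\int_0^{1-u}(\chi'+c_1)-(1-u)k_t(u)=-c_1(1-u).
\]
Its total integral is zero, so $c_1=0$. It is thus orthogonal to $\cN_\infty$ and differs from $D$ by an element of $\cN_\infty$. This proves \eqref{Kt}. It also gives $2\int f=\int\chi'=0$.

\medskip\noindent\textbf{Step 2.} Pairing \eqref{Kt} with $D$ gives $4\|K_t\|^2=2w(t)-2\int\varrho f-2\int\zeta k_t$. On $(0,t)$ we have $f(x)-f(1-x)=1-2t$ and $f(x)+f(1-x)=\chi'(x)$. Hence
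\[
2\int_0^1\varrho f=2(1-2t)\int_0^tf=(1-2t)\{\chi(t)+t(1-2t)\}.
\]
By symmetry, $\int_0^1\zeta k_t=\int_0^{1/2}\zeta\{\zeta-(1-2u)\chi\}/w\,du$. The parts of this integral over $(0,t)$ and $(t,1/2)$ are, respectively,
\begin{gather*}
-\tfrac49\{\log(1-t)+w(t)\}+\tfrac8{27}t^3+\tfrac29t^2(4t-3)\{b\logit t+1-2w(t)\},\\
t\big(2t-\tfrac23b\big)(1-2t)-\tfrac23bt\{1-2w(t)\}\logit t .
\end{gather*}
Collecting terms,
\[
4\|K_t\|^2=\tfrac89\big\{t+5t^2-\tfrac{35}3t^3+10t^4-4t^5+\log(1-t)+b^2\logit t\big\}.
\]
Dividing by $4w(t)^2$ gives the formula for $e(t)$. The two special values follow by substitution and by Taylor expansion.\qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Statement (i) means $\kappa=0$. Write $S=g_t\otimes g_t$ and $\bar g=g_t-\int g_t$, so that $\bar S=\bar g\otimes\bar g$. The matrix $M^W$ of $W_n(t)$ has zero row sums, and $M^W\rightsquigarrow\bar S$.

Suppose $\kappa=0$. Then (ii) is immediate. For (iii), take $\hat b_n=W_n(t)-Q_n(\Pi_{\varepsilon_n}S)$. Its matrix has Frobenius norm $o(1)$, so its standard deviation is $o(\omega)$ by Lemma~\ref{lem:quad}. Its mean is $\E W_n(t)+o(\omega)$ by \eqref{bias0}.

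Suppose $\kappa>0$, and let $k(u)=-cu$ with $0<c<\kappa$. Then
\[
\langle\bar S,k\rangle=2c\int_0^1\Big(\int_0^x\bar g\Big)^2dx>0 .
\]
For small $c$ we get $d_\kappa\le\|\theta\bar S-\bar k\|<d_0$, so (ii) fails.

Next compare standard Gaussian white noise with its perturbation by $k$ from Lemma~\ref{lem:perturb}, taking $\rho_n=1$ and $\mu=0$. Expansion \eqref{loglr} applies to the full sample with $\mathbf E=M[k]\otimes\Lambda$, for which $\|\mathbf E\|_{\op}\to0$ and $\|\mathbf E\|_F^2\to2\|k\|^2$. So the two laws are mutually contiguous. Their values of $\E W_n(t)$ differ by $\omega\{\langle\bar S,k\rangle+o(1)\}$. No statistic can be within $o_p(\omega)$ of the correct value under both, so (iii) fails.\qed

\subsection{Proof of Theorem~\ref{thm:loc}}

Write $S_t=g_t\otimes g_t$. Let $h_t=k_t/2$ if $\kappa=\infty$, with $k_t:=k_{1-t}$ for $t>1/2$, and let $h_t=0$ if $\kappa=0$. Put $A_t=\bar S_t+\bar h_t$. If $\kappa=\infty$, then $A_t=K_t$ by \eqref{Kt}. In both cases $\langle A_s,A_t\rangle=R(s,t)$, so we may take $G_R(t)=\mathbb W(A_t)$.

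(i) Use standard Gaussian white noise as the regular noise, so that $\limsup P_0\psi_n^*\le\alpha$. For a pair $(\theta,t)$, perturb the noise by $\theta h_t$ as in Lemma~\ref{lem:perturb}, and draw $\delta\sim N(0,\theta\Lambda/n)$. The law of $\mathbf O^\top\mathbf X$ is then $P_M$ with $M\rightsquigarrow\theta(S_t+h_t)$. The last paragraph of Section~\ref{app:lower} shows that $\beta(\psi;\theta,t)\le\liminf P_M\psi_n^*$.

For any finite set of pairs, Lemma~\ref{lem:lan} therefore gives a function $\phi$ of $G_R$ with
\[
\E\phi\le\alpha,\qquad\E\{\phi\,\mathcal L(\theta A_t)\}\ge\beta(\psi;\theta,t)\quad\text{for each pair in the set}.
\]
Each constraint defines a weak-$*$ closed subset of the weak-$*$ compact set $\{0\le\phi\le1\}$ in $L^\infty$ of the law of $G_R$. So one $\phi$ satisfies all of them. Finally, the Cameron--Martin formula gives $\E\{\phi\,\mathcal L(\theta A_t)\}=\E\phi\{G_R+\theta R(\cdot,t)\}$.

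(ii) For every noise in $\cC$, if $\theta_n\to\theta\ge0$, then $\hat G\stackrel d\to G_R+\theta R(\cdot,t)$ in $C[0,1]$. For $\kappa=\infty$ this is Theorem~\ref{thm:clt}. For $\kappa=0$, Step 2 of its proof applies to the process minus its null mean, because $\Pi_{\varepsilon_n}$ is a contraction. That mean is $o(\omega)$ uniformly in time, by \eqref{bias0}. The shifted law is equivalent to that of $G_R$, so the continuous mapping theorem applies.

(iii) The functional is continuous on $C[0,1]$. Let $(\theta_0,t_0)$ be in the support of $\pi$. The functional is strictly convex along every line with direction $R(\cdot,t_0)$. Also, $G_R$ is a nondegenerate normal multiple of $R(\cdot,t_0)$ plus an independent process. So the limiting law of the statistic has no atoms, and (ii) applies to the indicator of the rejection region. By the Neyman--Pearson lemma, this indicator maximizes $\int\E\{\phi\,\mathcal L(\theta A_t)\}\,d\pi$ subject to $\E\phi\le\alpha$. Part (i) completes the proof.\qed

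\subsection{Proof of Theorem~\ref{thm:trend}}

(i) If $g$ is affine, then $g\otimes g$ is an additive kernel plus a multiple of $(x-y)^2$, so $\Pi(g\otimes g)=0$.

Conversely, the operator $\partial_x\partial_y(\partial_x+\partial_y)$ annihilates $\cN_\infty$ in the sense of distributions on $(0,1)^2$. So $\Pi(g\otimes g)=0$ implies $g''\otimes g'+g'\otimes g''=0$. Testing against $\varphi\otimes\varphi$ gives $g''(\varphi)g'(\varphi)=0$ for every test function $\varphi$. A vector space is not the union of two proper subspaces, so $g''=0$ or $g'=0$.

(ii) Here $S(x,y)=xy$. There is a constant $c$ with $|c-\vartheta u^2/2|\le u^{-a}$ on $(0,1]$ if and only if
\[
\sup_u(\vartheta u^2/2-u^{-a})\le\inf_u(\vartheta u^2/2+u^{-a}).
\]
The supremum is $\vartheta/2-1$, so this holds exactly when $\vartheta\le c_a$.

Let $\vartheta<c_a$. Scaling the solution for $c_a$ gives $k(u)=c-\vartheta u^2/2$ with $\sup_uu^a|k(u)|<1$. Since $\kappa_n=o(\sqrt p)$, Lemma~\ref{lem:perturb} applies with $\rho_n=\kappa_n$. Moreover,
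\[
O^\top M[k]O=O^\top(\vartheta\bg\bg^\top/n)O .
\]
So the law of $\mathbf O^\top\mathbf X$ under this null noise is exactly its law under the original noise with $\delta\sim N(0,\vartheta\kappa_n\Lambda/n)$. Under that prior $\theta_n/\kappa_n\stackrel p\to\vartheta$. We conclude as at the end of Section~\ref{app:lower}.

Let $\vartheta>c_a$. We claim that $\vartheta S\notin\cN_1$. Otherwise $H_j+k_j\to\vartheta S$, with $H_j\in\cA$ and $|k_j(u)|\le u^{-a}$. The $k_j$ are uniformly bounded on $u>1/8$, so the $H_j$ are bounded in $\cH$ by \eqref{band}. Passing to weak limits gives $\vartheta S=H+k$, with $H\in\cA$ and $|k(u)|\le u^{-a}$ almost everywhere. Then $k(|x-y|)+\vartheta(x-y)^2/2=f(x)+f(y)$ for some $f$. Applying $\partial_x+\partial_y$ shows that $f$ is constant. Hence $k(u)=c-\vartheta u^2/2$, which contradicts $\vartheta>c_a$.

Let $d=\operatorname{dist}(\vartheta S,\cN_1)>0$. Construct $A$ and $J_A$ as in Section~\ref{app:upper}, with $(\vartheta,1)$ in place of $(\theta,\kappa)$. Reject when $Q_n(A)>\kappa_n(J_A+d/2)\hat\omega$. By \eqref{decomp}, \eqref{linear} and \eqref{biasA}, the ratio $Q_n(A)/(\kappa_n\omega)$ is at most $J_A+o_p(1)$ under $H_0$. Under the alternatives it tends in probability to $\vartheta\langle A,S\rangle=J_A+d$.

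It remains to check that $\hat\omega/\omega\stackrel p\to1$ under these alternatives. The two differences in $Y_l$ have the same mean, so the deterministic term in \eqref{decomp} vanishes. For a regular noise, the first bound in \eqref{linear} is $O(\sqrt m\,\|\delta\|)=O\{(\kappa_n\omega m/n)^{1/2}\}=o(\omega)$. The argument for \eqref{omegahat} then gives the claim.\qed

\subsection{Some Useful Lemmas}\label{app:cited}

In the first two lemmas the $Z_j$ are independent with mean zero and variance one. Both lemmas extend by truncation to square-summable infinite arrays of coefficients.

\begin{lemma}[{\citealp[Theorem 2]{Whi}}]\label{lem:whittle}
If $r\ge2$ and $\E|Z_j|^{2r}\le C$, then
\[
\Big\|\sum_jc_jZ_j\Big\|_{L^r}\le C'\|c\|,\qquad\Big\|\sum_{j,l}H_{jl}\{Z_jZ_l-\E(Z_jZ_l)\}\Big\|_{L^r}\le C'\|H\|_F,
\]
where $C'$ depends only on $r$ and $C$.
\end{lemma}

\begin{lemma}[{\citealp[a case of Theorem 5.2]{dJ}}]\label{lem:dejong}
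Suppose the fourth moments are uniformly bounded. If $H_n$ is symmetric with zero diagonal and $\|H_n\|_{\op}/\|H_n\|_F\to0$, then $Z^\top H_nZ/(\sqrt2\|H_n\|_F)\stackrel d\to N(0,1)$.
\end{lemma}

\begin{lemma}[\citealp{Tsi}]\label{lem:tsirelson}
The law of the maximum of a continuous Gaussian process on $[0,1]$ has no atom, except possibly at the left end of its support.
\end{lemma}

\begin{lemma}[{Hunt--Stein; \citealp[Theorems 8.5.1 and 6.5.1]{LR}}]\label{lem:hs}
For every test $\psi$ on $\mathbb R^{np}$ there is a test $\psi^*$, depending on $\mathbf X$ only through $\mathbf O^\top\mathbf X$, such that for every nondegenerate Gaussian law of $\mathbf X$,
\[
\inf_{\mu\in\mathbb R^p}\E\psi(\mathbf X+\mathbf 1\otimes\mu)\le\E\psi^*(\mathbf X)\le\sup_{\mu\in\mathbb R^p}\E\psi(\mathbf X+\mathbf 1\otimes\mu).
\]
\end{lemma}

\end{document}
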